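# One Arm at a Time: Near-Optimal Regret in Selecting Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

When simulations are used to choose among $k$ actions, the best choice of simulations solves a dynamic program of size exponential in $k$. The *blinkered* policy instead solves one small problem per action, in which that action competes with an alternative of known value. We ask whether the solutions of these one-action problems suffice for near-optimal regret, counting the cost of sampling. The blinkered policy itself can exceed the optimal regret by an arbitrary factor, and no index policy improves in the worst case on the factor $k$ of round robin. Nevertheless, we give a policy that reads only the one-action solutions and has at most 10 times the Bayes-optimal regret. This holds for any number of independent arms, any priors and sampling distributions, and any cost. On a machine $2/\varepsilon^2$ times faster, the factor falls to $1+4\varepsilon$. We assume that each arm has a single stream of samples, and show that this assumption cannot be dropped.

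## 1 Introduction

An agent that evaluates its options by simulation has to decide which option to simulate next, and when to act. These decisions form a sequential problem of their own (Russell and Wefald, 1991). Its state records what is known about every option, so an exact solution is out of reach even when the options, or *arms*, are independent.

The problem is easy when only one arm is uncertain, and several successful heuristics are built from this case. Tolpin and Shimony (2009) introduced blinkered estimates of the value of information. They proved a factor-$k$ guarantee for a budget of free measurements, under a submodularity assumption. Chick and Frazier (2012) derived sampling rules from the optimal comparison of one arm with a known standard. Hay, Russell, Tolpin and Shimony (2012) tabulated the optimal value of each arm against every known alternative, or *context*. Their blinkered policy looks up each arm in the context of the best competing mean, and it had the lowest regret in their Bayesian experiments. They also showed that optimal index policies need not exist, and that the contexts in which computation pays form an interval.

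A separate line of work approximates the expected *utility* of an optimal policy. Constant factors are known with a budget (Guha and Munagala, 2013; Guha, 2026) and with inspection costs (Scully and Doval, 2024; Chawla et al., 2024; Bowers et al., 2025). When one inspection reveals an arm, the problem is NP-hard but has an approximation scheme (Fu et al., 2023; Beyhaghi and Cai, 2023). These results give no ratio for *regret*, which can be an arbitrarily small fraction of utility. Optimal rates for Bayesian simple regret are known for Bernoulli arms with regular priors as the budget grows (Komiyama et al., 2024). We know of no published efficient policy whose regret is within a universal constant of optimal for all independent priors.

It is therefore natural to ask how much the blinkered tables know. Each is computed as if all other arms were certain, so they seem unable to detect computations that are useful only in combination. Can any policy built from them have near-optimal regret?

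We show that one can. Section 2 sets up the problem and shows that the blinkered policy is not such a policy. Section 3 proves that the best worst-case ratio for index policies is exactly $k$. Section 4 turns the context intervals of Hay et al. into nested *brackets* and defines a policy from them. Section 5 proves the main result, Corollary 14: this policy has at most 10 times the optimal regret, and nearly matches the optimum given a constant-factor speed-up. Section 6 considers arms with several kinds of computation.

## 2 On regret in selection

We study Monte Carlo selection with independent arms:

**Definition 1.** A **sampling model** consists of $k\ge2$ independent tuples $(U_i,E_{i1},E_{i2},\dots)$ of real random variables, with $\mathbb E|U_i|<\infty$. Here $U_i$ is the utility of arm $i$, and the samples $E_{i1},E_{i2},\dots$ can be read in order. A **policy**, possibly randomized, adaptively reads $N$ samples in total and then selects an arm $J$.

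The joint law within a tuple is arbitrary, so the Bernoulli and normal models are included. A sample that is constant is called *blank*. An expensive measurement can be modeled by placing blank samples before it.

Given the history of any policy, the tuples remain independent, each conditioned on its own observed samples. We use this fact throughout.

Performance is measured as in the experiments of Hay et al.:

**Definition 2.** The **regret** of a policy $\pi$ at cost $c>0$ is
$$R_c(\pi)=\mathbb E\big[\max_i U_i-U_J+cN\big],$$
and $R_c^*=\inf_\pi R_c(\pi)$.

Minimizing regret is equivalent to maximizing net utility. Only policies with $\mathbb EN<\infty$ need be considered.

Now fix one arm. Its state $x$ is the sequence of samples read so far, $X'$ is its next state, and $\mu(x)=\mathbb E[U\mid x]$.

**Definition 3.** The **table** of the arm at price $b>0$ is the optimal value $f(x,\lambda)$ of the **one-action problem**: sample the arm at price $b$ for as long as desired, then take either the arm or a known payoff $\lambda$.

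The table is the increasing limit of the finite-horizon values. It inherits from them that $f(x,\lambda)$ is nondecreasing in $\lambda$, that $f(x,\lambda)-\lambda$ is nonincreasing, and that
$$f(x,\lambda)=\max\big\{\lambda,\ \mu(x),\ \mathbb E[f(X',\lambda)\mid x]-b\big\}\le \mathbb E[\max(U,\lambda)\mid x].\tag{1}$$

The blinkered policy takes $b=c$ and evaluates arm $i$ at $\lambda=\max_{j\ne i}\mu_j$. It stops when no arm is worth sampling in that context. Like the myopic policy, it can stop too early:

**Example 1.** Let $U_1$ be uniform on $\{1/3,1\}$ and $U_2$ uniform on $\{0,2/3\}$, with conditionally independent $\mathrm{Bernoulli}(U_i)$ samples. Arm 1 is never below the mean of arm 2, and arm 2 is never above the mean of arm 1. So for every $c$ the blinkered policy stops at once, with regret $1/12$. By the law of large numbers, $R_c^*\to0$ as $c\to0$.

## 3 The price of using an index

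One might hope that a good index, combined with a better stopping rule, would be approximately optimal. To test this, we allow the stopping rule to be anything at all:

**Definition 4.** An **index** assigns a real number to an arm as a function of its law, its state, $c$ and $k$. A policy **follows** the index if, whenever it samples, it samples the lowest-numbered arm of greatest index. Its stopping rule and final selection are unrestricted and may depend on the whole model.

Gittins indices are of this form. So is round robin, whose index is minus the number of samples read. In the worst case, round robin is as good as any:

**Theorem 5.** *For every policy $\pi$, some policy following round robin has regret at most $kR_c(\pi)$. Conversely, for every index, $k\ge2$ and $\eta>0$, there are a cost $c$ and a $k$-armed model with utilities in $[0,1]$ such that $R_c^*>0$ and every policy following the index has regret at least $(k-\eta)R_c^*$.*

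*Proof.* For the first claim, make complete passes over the arms until the samples in hand suffice to simulate $\pi$ to its end, and then copy its selection. This reads at most $k$ times as many samples as $\pi$.

For the converse, take a large integer $M$ and a small $\varepsilon>0$, and put $M'=2k^2M$. We use the following types of arm. In each, one sample reveals the utility and the rest are blank.

- Type $A_m$, for $M\le m\le M'$, is revealed by sample $m$. Its utility is $m/(m+1)$ with probability $1-\varepsilon$, and otherwise $0$.
- Type $B$ is revealed by sample $2M$. Its utility is $0$ with probability $1-\varepsilon$, and otherwise $1/4$.

Let $g$ be the least gap between distinct utility values, and set $c=\varepsilon^kg/(k^2M')$. Revealing every arm shows that $kR_c^*\le\varepsilon^kg$ in any model made of these types.

Let $\nu(Y)$ be the least index that type $Y$ takes before it is revealed. Suppose $\nu(Y)\ge\nu(Y')$ and the arms of type $Y$ have the lower numbers. Then all arms of type $Y$ are revealed before any arm of type $Y'$, because the latter must at some point be sampled at index $\nu(Y')$.

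Fix a policy following the index, and condition on its random choices. Consider the *typical* outcome, of probability $(1-\varepsilon)^k$, in which every arm has its likelier utility. Suppose the policy stops on this outcome without being certain that its selection is best. Then it loses at least $g$ on an outcome of probability at least $\varepsilon^k$, so its regret is at least $kR_c^*$. We may therefore assume that on the typical outcome it samples until it is certain.

The cycle of inequalities
$$\nu(A_{M'})>\nu(A_{M'-1})>\dots>\nu(A_M)>\nu(B)>\nu(A_{M'})$$
must fail somewhere. This gives three cases.

*Case 1: $\nu(A_{m-1})\ge\nu(A_m)$ for some $m$.* Use $k-1$ copies of $A_{m-1}$, followed by one $A_m$. Certainty requires revealing $A_m$, so the policy reads at least $k(m-1)$ samples. Revealing $A_m$ first, and the others only if its utility is $0$, gives $R_c^*\le cm(1+k\varepsilon)$.

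*Case 2: $\nu(B)\ge\nu(A_M)$.* Use $k-1$ copies of $B$, followed by one $A_M$. Certainty requires revealing either the $A$ arm or every $B$ arm. Either way the policy reveals every $B$ arm, which takes $2M(k-1)\ge kM$ samples. Revealing $A_M$ first gives $R_c^*\le cM(1+2k\varepsilon)$.

*Case 3: $\nu(A_{M'})\ge\nu(B)$.* Use one $A_{M'}$, followed by $k-1$ copies of $B$. Now either route to certainty reveals the $A$ arm, which takes $2k^2M$ samples. Revealing the $B$ arms first, and $A_{M'}$ only if one of them is positive, gives $R_c^*\le2kMc(1+k^2\varepsilon)$.

In each case $R_c^*>0$, and the ratio of regrets is at least
$$k\,\frac{(1-\varepsilon)^k(1-1/M)}{1+k^2\varepsilon}.$$
This exceeds $k-\eta$ for suitable $M$ and $\varepsilon$. ∎

## 4 The bracket policy

### 4.1 Brackets and critical values

Fix an arm and a price $b$, and define
$$l(x)=\max\{\lambda:f(x,\lambda)=\mu(x)\},\qquad u(x)=\min\{\lambda:f(x,\lambda)=\lambda\}.$$
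These are finite, since the upper bound in (1) rules out sampling when $|\lambda|$ is large. They satisfy $l\le\mu\le u$, and they are the ends of the context interval of Hay et al. (2012, Theorem 12). If $l(x)<u(x)$, the third term of (1) attains the maximum between them. By continuity,
$$\mathbb E[f(X',\lambda)\mid x]=f(x,\lambda)+b\qquad\text{for }\lambda\in[l(x),u(x)].\tag{2}$$

The interval moves as the arm passes through states $X_0,X_1,\dots$. We keep the part that has survived so far:

**Definition 6.** The **bracket** $[L_n,H_n]$ starts as $[l(X_0),u(X_0)]$. Thereafter, $L_{n+1}$ and $H_{n+1}$ are the points of $[L_n,H_n]$ nearest to $l(X_{n+1})$ and $u(X_{n+1})$, respectively. The arm is **open** while $L_n<H_n$. At the first time $T$ with $L_T=H_T$, the common value is the arm's **critical value** $W$.

Thus $W$ lies in every bracket. While the arm is open, its bracket is contained in $[l(X_n),u(X_n)]$, so (2) holds on it. Informally, the one-action policy ends up taking the arm in contexts below $W$ and declining it in contexts above $W$.

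The upper end of the bracket is an analogue of the prevailing charge of Weber (1992). When one sample reveals the arm, $l$ and $u$ are the backup and reservation values of Doval (2018), and $W$ is the surrogate of Scully and Doval (2024). Chawla et al. (2024) construct surrogates for general finite inspection processes. Our analysis also needs the following quantities, which record how far $W$ is from $U$ at each stage:
$$\alpha_n=f(X_n,H_n)-H_n,\qquad \beta_n=f(X_n,L_n)-\mu(X_n).$$
Both are nonnegative and start at $0$. They are bounded by the conditional expectations of the integrable variables $(U-L_0)^+$ and $(H_0-U)^+$, which justifies every use of optional stopping below.

**Theorem 7.**

*(a) Each sample raises $\alpha$ by at most $b$ in conditional expectation. If the arm is open, then for any bounded measurable function $G$,*
$$\begin{aligned}
\mathbb E[\alpha_{n+1}G(H_{n+1})\mid X_n]&=(\alpha_n+b)\,G(H_n),\\
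\mathbb E[\beta_{n+1}G(L_{n+1})\mid X_n]&=(\beta_n+b)\,G(L_n).
\end{aligned}$$

*(b) $\mathbb ET<\infty$.*

*(c) $\mathbb E[U-W\mid X_n]=\alpha_n-\beta_n$, and for $\lambda\in[L_n,H_n]$,*
$$\mathbb E[\max(W,\lambda)\mid X_n]=f(X_n,\lambda)-\alpha_n.$$

*Proof.* If $H_{n+1}<H_n$, then $u(X_{n+1})\le H_{n+1}$, and symmetrically for $L$. Hence
$$\begin{aligned}
H_{n+1}<H_n&\ \Longrightarrow\ f(X_{n+1},\lambda)=\lambda\ \text{ for all }\lambda\ge H_{n+1},\\
L_{n+1}>L_n&\ \Longrightarrow\ f(X_{n+1},\lambda)=\mu(X_{n+1})\ \text{ for all }\lambda\le L_{n+1}.
\end{aligned}\tag{3}$$

(a) By (3), $\alpha$ vanishes whenever $H$ moves, as in the martingales of Azéma and Yor (1979). Whether or not $H$ moves, therefore,
$$\alpha_{n+1}G(H_{n+1})=\big(f(X_{n+1},H_n)-H_n\big)\,G(H_n).$$
With $G=1$, equation (1) gives the first claim. For an open arm, (2) gives the identity for $\alpha$. The identity for $\beta$ follows in the same way, since $\mu(X_n)$ is a martingale.

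(b) By (a), $b\,\mathbb E[n\wedge T]=\mathbb E\alpha_{n\wedge T}\le\mathbb E(U-L_0)^+$ for every $n$.

(c) Fix $\lambda$, and define
$$g_n=\begin{cases}
\mu(X_n)+\beta_n-\alpha_n&\text{if }\lambda\le L_n,\\
f(X_n,\lambda)-\alpha_n&\text{if }L_n\le\lambda\le H_n,\\
\lambda&\text{if }\lambda\ge H_n.
\end{cases}$$
The cases agree where they overlap, and $g_n=\max(W,\lambda)$ for $n\ge T$.

We claim that $g_n$ is a martingale. Let $n<T$. If $\lambda\ge H_n$, then $g_{n+1}=g_n$. If $\lambda\le L_n$, the claim follows from (a). If $L_n<\lambda<H_n$, then (3) shows that $g_{n+1}=f(X_{n+1},\lambda)-\alpha_{n+1}$ even when $\lambda$ leaves the bracket. Both terms rise by $b$ in expectation, by (2) and (a).

Hence $g_n=\mathbb E[\max(W,\lambda)\mid X_n]$. This is the second identity, and taking $\lambda\le L_0$ gives the first. ∎

In particular, the posterior law of $W$ can be read from the table. For $\lambda\in[L_n,H_n)$, the probability $P(W\le\lambda\mid X_n)$ is the right derivative of $f(X_n,\cdot)$ at $\lambda$.

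### 4.2 Sampling and stopping

From now on subscripts denote arms, and $L_i,H_i,\alpha_i,\beta_i$ are current values. A number belonging to one arm **beats** a number belonging to another if it is larger, or if they are equal and its arm has the lower number. Let $I$ and $I'$ be the arms with the best and second-best critical values in this order. Put
$$G_i(w)=P\big(w\text{, as a value of arm }i\text{, beats }W_j\text{ for all }j\ne i\ \big|\ \text{history}\big).$$
Then $G_i(H_i)-G_i(L_i)$ is the probability that the true context of arm $i$, namely $\max_{j\ne i}W_j$, falls in its bracket.

**Definition 8.** The **bracket policy** $\pi^{\rm br}$ has parameters $b,h>0$ and $\delta\in(0,1/2]$. It keeps a set of **waived** ordered pairs of arms, initially empty. Each round proceeds as follows.

1. If some arm has $G_i(H_i)-G_i(L_i)\ge\delta$, sample one such arm. This is a **solo sample**.
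2. Otherwise let the **leader** $i$ be the arm with the best $H_i$. If $(i,j)$ is waived for every $j\ne i$, stop and select $i$.
3. Otherwise take any $j\ne i$ for which $(i,j)$ is not waived, and let $\rho=\mathbb E[(W_j-W_i)^+\mid\text{history}]$. With probability $p=h/(h+\rho)$, waive $(i,j)$. With probability $1-p$, sample both $i$ and $j$ once. Such a pair of samples is a **duel**.

Refining overlapping intervals to find a maximum goes back to Kahan (1991), and sampling a leader together with a challenger is familiar from LUCB (Kalyanakrishnan et al., 2012). The coin in step 3 is a ski-rental device, of the kind that Ma and Tzamos (2023) developed for a single stream of costly information.

When step 1 does not apply, the leader is well ahead. Write $\gamma=\delta^2/(1-\delta)^2$.

**Theorem 9.** *Suppose step 1 does not apply, and let $i$ be the leader. Then $G_i(L_i)>1-\delta$. For each $j\ne i$ we have $G_j(H_j)<\delta$ and, conditionally on the history,*
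$$\mathbb E(W_j-W_i)^+\le\gamma\,\mathbb E(W_i-W_j)^+.\tag{4}$$
*If the left side is positive, both arms are open.*

*Proof.* Since $G_i(H_i)=1$, we have $G_i(L_i)>1-\delta>0$. So $L_i$ beats $L_j$, which gives $G_j(L_j)=0$ and then $G_j(H_j)<\delta$. If the left side of (4) is positive, then $L_j\le L_i<H_j\le H_i$, so both arms are open.

For real $\theta$, let $r=P(W_i\le\theta)$ and $s=P(W_j\le\theta)$. By independence, the expectations in (4) are $\int r(1-s)\,d\theta$ and $\int s(1-r)\,d\theta$. The first integrand vanishes unless $L_i\le\theta<H_j$, so fix such a $\theta$.

Let $y$ be the probability that $L_i$ beats the critical values of all arms other than $i$ and $j$. Then
$$sy\ge G_i(L_i)>1-\delta,\qquad ry\le G_j(H_j)<\delta.$$
With $q=\delta/(1-\delta)\le1$, it follows that $r\le qs$ and $s\ge1/(1+q)$. These give $1-s\le q(1-qs)\le q(1-r)$. Therefore $r(1-s)\le q^2s(1-r)$, and integrating gives (4). ∎

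So the policy samples only open arms. It waives at most $k(k-1)$ pairs, and by Theorem 7(b) it stops, with $\mathbb EN<\infty$.

The policy is also efficient. Suppose each arm is described by an acyclic Markov chain with at most $S$ states. By backward induction in (1), each $f(x,\cdot)$ is piecewise linear, with breakpoints among the at most $2S$ values of $l$ and $u$ for that arm. Building the tables and running the policy thus take a number of arithmetic operations polynomial in $k$ and $S$. In the Bernoulli model with uniform priors, stopping is optimal in every context once $1/(4b)$ samples have been read (Hay et al., 2012, proof of Theorem 10). There one can take $S=O(1+b^{-2})$.

## 5 Upper bounds on regret

We divide regret into a part that no policy can avoid and a part due to missing the best critical value. Put
$$\Phi=\mathbb E\max_iU_i-\mathbb E\max_iW_i,\qquad \Delta^\pi=\max_iW_i-W_{J^\pi},$$
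where $J^\pi$ is the arm selected by $\pi$. Let $N^\pi$ be the number of samples that $\pi$ reads.

**Theorem 10.** *Every policy $\pi$ satisfies $\Phi+\mathbb E\Delta^\pi\le R_b(\pi)$.*

*Proof.* Write $J=J^\pi$. The left side equals $\mathbb E[\max_iU_i-W_J]$. When $\pi$ stops, Theorem 7 gives
$$\mathbb E[U_J-W_J]=\mathbb E[\alpha_J-\beta_J]\le\mathbb E\sum_i\alpha_i\le b\,\mathbb EN^\pi.\tag{5}$$
The claim follows. ∎

The consequence $\Phi\le R_b^*$ is a form of Whittle's integral bound (Whittle, 1980; Brown and Smith, 2013). That bound alone is too weak for our purpose:

**Example 2.** Let $U_1\sim\mathrm{Bernoulli}(1-\varepsilon)$ and $U_2\sim\mathrm{Bernoulli}(\varepsilon)$ for small $\varepsilon$, each revealed by its first sample. Take $b=c\le\varepsilon/4$. One sample suffices to select a best arm, so $R_c^*=\min(c,\varepsilon^2)$. The initial brackets are
$$\Big[\frac c\varepsilon,\ 1-\frac c{1-\varepsilon}\Big]\qquad\text{and}\qquad\Big[\frac c{1-\varepsilon},\ 1-\frac c\varepsilon\Big],$$
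which gives $\Phi=2\varepsilon c$. At $c=\varepsilon^2$ we have $R_c^*/\Phi=1/(2\varepsilon)$. At $c=\varepsilon/4$ the brackets overlap, and a policy that waits for them to separate pays at least $R_c^*/(4\varepsilon)$. This is why pairs must sometimes be waived.

We will charge solo samples to $\Phi$, and duels to a competing policy directly. Let $m$ and $d$ be the expected numbers of solo samples and of duels. Symbols $J,N,\Delta$ without a superscript refer to $\pi^{\rm br}$, so $\mathbb EN=m+2d$.

### 5.1 Solo samples

A single potential bounds both the number of solo samples and the error of using critical values in place of utilities:

**Theorem 11.** *The bracket policy satisfies*
$$b\delta m\le\Phi\qquad\text{and}\qquad\mathbb E[W_J-U_J]\le\frac{2b\delta}{1-\delta}\,d.$$

*Proof.* Consider
$$Z=\sum_i\big(\alpha_iG_i(H_i)-\beta_iG_i(L_i)\big),$$
which starts at $0$. Treat a duel as two successive samples.

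Sampling an open arm $i$ does not change the function $G_i$. By Theorem 7(a), the $i$th term of $Z$ rises in expectation by $b\,(G_i(H_i)-G_i(L_i))$. For $j\ne i$, the numbers $\alpha_j,\beta_j,L_j,H_j$ do not change, and each $G_j(w)$ is a martingale. So the other terms do not change in expectation. Thus $Z$ is a submartingale that gains at least $b\delta$ in expectation per solo sample, and
$$\mathbb EZ_{\rm stop}\ge b\delta m.$$

Imagine continuing after the policy stops, sampling open arms until none remains. Then $Z$ remains a submartingale and ends at $\alpha_I-\beta_I$. By Theorem 7(c),
$$b\delta m\le\mathbb E[U_I-W_I]\le\Phi.$$

At the actual stopping time, $J$ is the leader and step 1 does not apply. Theorem 9 gives
$$Z_{\rm stop}\le\alpha_J-(1-\delta)\beta_J+\delta\sum_{j\ne J}\alpha_j=(1-\delta)(\alpha_J-\beta_J)+\delta\sum_j\alpha_j.$$
Taking expectations as in (5),
$$b\delta m\le(1-\delta)\,\mathbb E[U_J-W_J]+b\delta(m+2d),$$
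which is the second claim. ∎

### 5.2 Duels

Run a competing policy on the same samples. In a duel, either the competitor also pays for one of the two samples, or it has stopped without settling the same comparison. In the second case it suffers a loss to which the duel can be charged:

**Theorem 12.** *The bracket policy satisfies $\mathbb E\Delta\le hd$. For every policy $\pi$,*
$$(1-\delta)\,d\le\mathbb EN^\pi+\frac{1+\gamma}h\,\mathbb E\Delta^\pi.$$

*Proof.* The coin in step 3 satisfies
$$p\rho=(1-p)h.\tag{6}$$
Given the history, it is independent of the arms. When the policy stops, every pair $(J,j)$ has been waived, so
$$\Delta\le\sum_{(i,j)\text{ waived}}(W_j-W_i)^+.$$
A visit to step 3 contributes $p\rho$ to the expectation of this sum, and $1-p$ to $d$. By (6), $\mathbb E\Delta\le hd$.

Now run $\pi$ on the same tuples, with its own independent random seed. For $i\ne j$ define
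$$Y_{ij}=\Delta^\pi\Big(\mathbf 1\{(I',I)=(i,j)\}+\gamma\,\mathbf 1\{(I,J^\pi)=(i,j)\}\Big).$$
These variables are nonnegative, and $\sum_{i\ne j}Y_{ij}\le(1+\gamma)\Delta^\pi$.

Fix a visit to step 3 with pair $(i,j)$. Write $P'$ and $\mathbb E'$ for conditioning on the history of $\pi^{\rm br}$ just before the coin is tossed. Consider two events:

- $F$: the policy $\pi$ stops without reading any sample of $i$ or $j$ that $\pi^{\rm br}$ has not yet read.
- $O$: the number $L_i$ beats the critical values of all arms other than $i$ and $j$.

Split $F\cap O$ into $F_1$, on which $J^\pi\ne j$, and $F_2$, on which $J^\pi=j$. By Theorem 9,
$$1-\delta\le P'(O)\le P'(F^c)+P'(F_1)+P'(F_2).\tag{7}$$

Given the history, $F_1$ and $F_2$ are determined by the seed of $\pi$ and the tuples of the other $k-2$ arms. Indeed, one can simulate $\pi$ from these data, abandoning the simulation if it requests an unread sample of $i$ or $j$. So both events are conditionally independent of $(W_i,W_j)$.

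On $F_1\cap\{W_j>W_i\}$ we have $(I',I)=(i,j)$ and $\Delta^\pi\ge W_j-W_i$. On $F_2\cap\{W_i>W_j\}$ we have $(I,J^\pi)=(i,j)$ and $\Delta^\pi=W_i-W_j$. Independence and (4) therefore give
$$\rho\,\big(P'(F_1)+P'(F_2)\big)\le\mathbb E'\big[(W_j-W_i)^+\mathbf 1_{F_1}\big]+\gamma\,\mathbb E'\big[(W_i-W_j)^+\mathbf 1_{F_2}\big]\le\mathbb E'Y_{ij}.$$
Multiplying (7) by $p\rho$ and using (6), we obtain
$$(1-\delta)\,h\,(1-p)\le h\,(1-p)\,P'(F^c)+p\,\mathbb E'Y_{ij}.\tag{8}$$

Sum (8) over all visits to step 3 and take expectations. The left side becomes $(1-\delta)hd$.

The first term on the right becomes $h$ times the expected number of duels in which $F$ fails. Since samples are read in order, each such duel reads a sample that $\pi$ also reads. Different duels read different samples, so this term is at most $h\,\mathbb EN^\pi$.

The second term becomes $\mathbb E\sum_{(i,j)\text{ waived}}Y_{ij}$. Each pair is waived at most once, so this is at most $(1+\gamma)\mathbb E\Delta^\pi$. Dividing by $h$ completes the proof. ∎

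### 5.3 Comparison with the optimal policy

We can now combine the three bounds:

**Theorem 13.** *Let*
$$K_2=\frac1{1-\delta}\Big(h+2c+\frac{2b\delta}{1-\delta}\Big),\qquad K_1=\max\Big\{1+\frac c{b\delta},\ \frac{(1+\gamma)K_2}h\Big\}.$$
*In every sampling model and for every policy $\pi$,*
$$R_c(\pi^{\rm br})\le K_1R_b(\pi)+K_2\,\mathbb EN^\pi.$$

*Proof.* By Theorems 11 and 12,
$$\begin{aligned}
R_c(\pi^{\rm br})&=\Phi+\mathbb E\Delta+\mathbb E[W_J-U_J]+c(m+2d)\\
&\le\Big(1+\frac c{b\delta}\Big)\Phi+K_2(1-\delta)\,d\\
&\le K_1\big(\Phi+\mathbb E\Delta^\pi\big)+K_2\,\mathbb EN^\pi.
\end{aligned}$$
The last step uses $\Phi\ge0$, which follows from Theorem 11. Now apply Theorem 10. ∎

**Corollary 14.** *The following hold in every sampling model and at every cost $c$.*

*(a) With $b=c$, $h=9c/10$ and $\delta=2/9$,*
$$R_c(\pi^{\rm br})\le10\,R_c^*.$$

*(b) For $0<\varepsilon\le1/10$, with $b=h=c/\varepsilon^2$ and $\delta=\varepsilon$,*
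$$R_c(\pi^{\rm br})\le(1+4\varepsilon)\,R^*_{2c/\varepsilon^2}.$$

*Proof.* (a) Here $\gamma=4/49$ and $K_2=2187c/490<4.5c$. Hence $(1+\gamma)K_2/h<265/49<5.5$, and $K_1=5.5$. Theorem 13 gives
$$R_c(\pi^{\rm br})\le5.5\,R_c(\pi)+4.5\,c\,\mathbb EN^\pi\le10\,R_c(\pi).$$

(b) Here $1+c/(b\delta)=1+\varepsilon$, and
$$\frac{(1+\gamma)K_2}h=\frac1{1-\varepsilon}\Big(1+\frac{\varepsilon^2}{(1-\varepsilon)^2}\Big)\Big(1+2\varepsilon^2+\frac{2\varepsilon}{1-\varepsilon}\Big).$$
This is a power series in $\varepsilon$ with nonnegative coefficients, so it is convex on $[0,1)$. It equals $1$ at $0$ and is less than $1.4$ at $1/10$, so it is at most $1+4\varepsilon$ in between. Thus $K_1\le1+4\varepsilon$ and $K_2\le(1+4\varepsilon)b$. Theorem 13 gives $R_c(\pi^{\rm br})\le(1+4\varepsilon)R_{2b}(\pi)$.

In both parts, take the infimum over $\pi$. ∎

Part (a) uses exactly the tables of the blinkered policy. Part (b) compares machines of different speeds, in the spirit of asymptotic bounded optimality (Russell and Subramanian, 1995). If sampling is made $2/\varepsilon^2$ times cheaper, the bracket policy comes within $1+4\varepsilon$ of the optimal regret at the original cost. The required speed-up does not depend on $k$ or on the model. By Example 1, no speed-up does this for the blinkered policy.

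## 6 Several kinds of computation

The independent actions of Hay et al. allow a choice of computations within each arm. If each arm has at most $r$ streams of samples, we can treat one sample from every stream as a single sample of cost $rc$. This multiplies the optimal regret by at most $r$, so Corollary 14(a) gives a factor $10r$.

No constant factor is possible for policies that see the model only through the current and past posterior means and one-action Q-values, even in all contexts. A computation can be useless against every known alternative and still be valuable against an uncertain one:

**Example 3.** Let $n\ge4$ be even, $c=1/(6n^3)$ and $\theta=3nc$. Let $U_1$ be $1/3$ with probability $1/n$, and otherwise $1$. Let $V$ be $2/3$ with probability $1/n$, and otherwise $1/3$. Given $V$, let $U_2$ be $0$ or $1$ with probability $\theta$ each, and otherwise $V$.

Each arm has a stream whose $n$th sample reveals its utility and whose other samples are blank. Arm 2 also has $n$ one-step tests, available at any time. One of them reveals $V$, and the rest are blank.

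Consider the policy that learns $V$, reveals both utilities if $V=2/3$, and otherwise selects arm 1. It shows that
$$R_c^*\le c+\frac1n\cdot2nc+\frac\theta n\cdot\frac23=5c.$$

Now consider the one-action problem for arm 2, with $t\le n$ stream samples still needed. For either value of $V$, it is optimal to take the arm when $\lambda<t/(3n)$, to take $\lambda$ when $\lambda>1-t/(3n)$, and otherwise to finish the stream. Knowing $V$ is therefore worth nothing in any context, and all untried tests have the same Q-values.

Place the informative test uniformly at random, and fix the random choices of a policy of the above kind. With probability at least $1/2$, the policy misses that test in its first $n/2$ computations. It then either pays $nc/2$ or stops with no information. In the latter case its expected loss is at least $(1-2\theta)/(3n^2)\ge nc/2$. So for some placement its regret is at least $nc/4\ge(n/20)R_c^*$.

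## 7 Conclusion

For Monte Carlo selection with independent arms, the one-action tables determine a policy within a factor 10 of the optimal regret. With a constant-factor speed-up, the factor approaches 1. Neither the blinkered policy nor any index policy has these properties.

Our results are worst-case guarantees, and we have not evaluated the bracket policy empirically. The constant 10 and the speed-up $2/\varepsilon^2$ are unlikely to be the best possible. It remains open whether an efficient policy can match the optimal regret exactly with a fixed speed-up. It is also open whether solving problems on pairs of arms restores a constant factor when each arm offers many kinds of computation.

## References

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

H. Beyhaghi and L. Cai. Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. In *STOC*, 2023.

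R. Bowers, E. Lindgren, and B. Waggoner. Combinatorial Markov search. arXiv preprint, 2025.

D. B. Brown and J. E. Smith. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61, 2013.

S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

S. E. Chick and P. Frazier. Sequential sampling with economics of selection procedures. *Management Science*, 58, 2012.

L. Doval. Whether or not to open Pandora's box. *Journal of Economic Theory*, 175, 2018.

H. Fu, J. Li, and D. Liu. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In *STOC*, 2023.

S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

N. Hay, S. Russell, D. Tolpin, and S. E. Shimony. Selecting computations: Theory and applications. In *UAI*, 2012. arXiv:1207.5879.

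S. Kahan. A model for data in motion. In *STOC*, 1991.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*, 49, 2024.

M. Ma and C. Tzamos. Buying information for stochastic optimization. In *ICML*, 2023.

S. Russell and D. Subramanian. Provably bounded-optimal agents. *Journal of Artificial Intelligence Research*, 2, 1995.

S. Russell and E. Wefald. *Do the Right Thing: Studies in Limited Rationality*. MIT Press, 1991.

Z. Scully and L. Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

D. Tolpin and S. E. Shimony. Semi-myopic sensing plans for value optimization. arXiv:0906.3149, 2009.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

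P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42, 1980.
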